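# Near-optimality of Generalized Maxwell friction models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Friction with Bristle Dynamics* (FrBD) framework builds a friction model around a viscoelastic bristle, represented in practice by a Generalized Maxwell (GM) element with few branches. This paper asks how much accuracy is lost in this way, and whether a model of another form could do better. The true bristle is an initially relaxed solid with an arbitrary relaxation spectrum, finite instantaneous stiffness, and positive equilibrium stiffness. It slides along a line under constant load. It obeys either Coulomb's law or the FrBD law, with a bounded friction coefficient satisfying a Lipschitz condition. Errors are measured in the worst case over all velocity inputs and all times. The least error attainable by *any* nonlinear model whose $m$ states depend continuously on the input is characterized, up to powers of $m$, by the eigenvalues of an explicit Hankel operator. The error of GM friction models with $m$ states is within a constant times $m^4$ of this optimum, and the constant does not depend on the rheology. For spectra that fill a band or have power-law tails, the minimal order is determined asymptotically, with its sharp constant. An application to reduced-order friction compensation is also given.

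## I. Introduction

The force at a sliding interface depends on the history of the motion. Every dynamic friction model compresses this history into a few states: one for LuGre [2], several for the Generalized Maxwell-slip model [3]. For rubbers and other polymers the compression is delicate, since their relaxation times extend over many decades.

Romano, Aamo, Åslund, and Frisk [1] connected such models with rheology by inserting GM elements, and their Kelvin-Voigt equivalents, into the FrBD framework [4]. They proved that the resulting FrBD$_{n+1}$ models are bounded and passive, and observed in simulation that the transients depend on the number of branches. In the extension to rolling contact [5], measured and fractional rheologies are accommodated by first replacing them with such an element. Two questions remain. How large is the resulting error in the friction force? And is a GM element a good use of a given number of states, or could a different nonlinear model be far more accurate?

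Existing approximation results do not settle these questions. Balancing methods give error bounds for linear systems [6]–[9], but their extensions to Lur'e systems rely on sector and small-gain conditions [10], [11]. In a friction model, the feedback gain grows without bound with the sliding speed. Optimal finite-rank representations of *linear* hereditary laws are described by Ortiz [12], and optimal encodings of elastic-plastic histories of bounded variation by Ortiz and Pedregal [13]. Friction combines hereditary memory with slip over unlimited distances.

The present paper answers both questions for scalar contacts under the assumptions of Section II. Let $e_m$ be the least worst-case error among all models with $m$ continuous states, and $e_m^{\mathrm{GM}}$ the least among GM friction models. Theorem 3.1 states that

$$\frac{\underline\mu\,\delta_m}{16m^3}\le e_m\le e_m^{\mathrm{GM}}\le 16m\,\bar\mu\,\delta_m .$$

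Here $\delta_m$ is computed from the rheology alone, whereas $\underline\mu$ and $\bar\mu$ depend only on the friction coefficient. No bound is imposed on the speed, the duration, the width of the spectrum, or the ratio between instantaneous and equilibrium stiffness. As a consequence, a fractional Zener bristle of order $\alpha\in(0,1)$ requires asymptotically $\ln^2(1/\epsilon)/(\pi^2\alpha)$ states for accuracy $\epsilon$, and GM models attain this count.

The proof uses several known tools: the maximum principle for Volterra equations [14], [15], balanced stochastic truncation [7], [8], and the antipodal arguments of Fisher and Micchelli [16] and DeVore, Howard, and Micchelli [17]. The contribution is to show that one linear quantity controls the nonlinear friction error from both sides, uniformly in the material.

### Notation and preliminaries

The Laplace transform of $u$ is $\hat u$, and $\mathbb S^n$ is the unit sphere of $\mathbb R^{n+1}$. If $H$ is the transform, on the imaginary axis, of a finite measure on $\mathbb R$, then $\|H\|_{\mathcal A}$ is the total variation of that measure. It equals the gain of the filter $H$ on bounded signals. The supremum of $|H|$ on the imaginary axis is $\|H\|_\infty$.

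The Hankel operator of $H$ is $\mathsf H_H\triangleq\Pi_+H\Pi_-$, where $\Pi_\pm$ restrict signals in $L^2(\mathbb R)$ to positive and negative times. Its singular values $s_j(\mathsf H_H)$ do not exceed $\|H\|_\infty$. For rational $H$, its rank is the number of poles in the left half-plane. Finally, $\mathcal B_n$ is the set of real, stable rational functions of degree at most $n$ that have modulus one on the imaginary axis.

**Theorem 1.1** (Glover, Curtain, and Partington [6]). *Every proper, stable rational function satisfies $\|H-H(\infty)\|_{\mathcal A}\le2\sum_js_j(\mathsf H_H)$. In particular, $\|B\|_{\mathcal A}\le2n+1$ for $B\in\mathcal B_n$.*

**Theorem 1.2** (Borsuk–Ulam). *Every continuous map $\mathbb S^n\to\mathbb R^n$ takes the same value at some pair of antipodal points.*

## II. Model formulation

A body moves with velocity $v\in C^0(\mathbb R_{\ge0};\mathbb R)$ over a substrate. Its bristles have deflection $z$, generate a force $f$ per unit normal load, and are relaxed for $t\le0$. Their constitutive equation is

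$$f=G*\dot z=k_{\mathrm g}z+\dot G*z,\qquad G(t)=k_0+\int e^{-\lambda t}\,d\rho(\lambda). \tag{1}$$

Here $k_0>0$, the *spectrum* $\rho$ is any finite positive measure on $(0,\infty)$, and $k_{\mathrm g}\triangleq G(0)$. Such a material is called a *solid*, and is identified with its complex modulus

$$E(s)=k_0+\int\frac{s}{s+\lambda}\,d\rho(\lambda).$$

Its stiffness ratio is $\kappa\triangleq k_{\mathrm g}/k_0$. A GM element with $n$ dissipative branches is a solid whose spectrum consists of $n$ atoms.

The reciprocal of a nonzero complete Bernstein function is a Stieltjes function [18, Thm. 7.3]. Every solid therefore has a Kelvin-Voigt representation

$$C(s)\triangleq\frac1{E(s)}=\frac1{k_{\mathrm g}}+\int\frac{\nu}{s+\nu}\,d\eta(\nu), \tag{2}$$

with $\eta$ a finite positive measure on $(0,\infty)$. In particular, $\|C\|_{\mathcal A}=C(0)=1/k_0$.

Equation (1) is completed by either of two contact laws:

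$$\dot z=v-a(v)f,\qquad a(v)\triangleq|v|/\mu(v), \tag{3a}$$

$$|f|\le\mu,\qquad (v-\dot z)(f-f')\ge0\quad\text{for all }f'\in[-\mu,\mu]. \tag{3b}$$

The first is the unregularized FrBD law of [1]. The second is the exact Coulomb law for the bristle tip, with constant $\mu>0$.

**Assumption 2.1.** *In (3a), $\mu$ is continuous, $0<\mu\le\bar\mu$, and $a$ is Lipschitz with constant $1/\underline\mu$. In (3b), $\underline\mu=\bar\mu=\mu$.*

The Stribeck curve used in [1] satisfies Assumption 2.1, which is in force throughout. For a constant coefficient, $\underline\mu=\bar\mu=\mu$ under both laws.

The map $v\mapsto f$ is denoted by $\mathcal F_E$. Under either law, two contacts driven by the same input satisfy

$$(\dot z-\dot{\tilde z})(f-\tilde f)\le0\quad\text{a.e.}, \tag{4}$$

even if they are made of different solids.

The models with which $\mathcal F_E$ will be compared need not be passive, autonomous, or physically motivated.

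**Definition 2.2.** *A causal input-output map $\mathcal M$ is a model of order $m$ if, for every $T>0$, there is a continuous map $x_T:C^0([0,T];\mathbb R)\to\mathbb R^m$ with the following property. Two inputs that give the same value of $x_T$ and coincide on $[T,\infty)$ produce the same output on $[T,\infty)$.*

This includes every forward-complete system $\dot x=X(t,x,v)$ in $\mathbb R^m$ with fixed initial state, where $X$ is continuous and locally Lipschitz in $x$. The output may be any function of $(t,x,v)$. The least attainable error is

$$e_m\triangleq\inf_{\mathcal M\text{ of order }m}\ \sup_v\ \sup_{t\ge0}\big|\mathcal F_E[v](t)-\mathcal M[v](t)\big|.$$

The number $e_m^{\mathrm{GM}}$ is defined by restricting the infimum to $\mathcal M=\mathcal F_{\tilde E}$, where $\tilde E$ is a GM element with at most $m-1$ dissipative branches. Under (3a), these are the FrBD$_m$-GM models of [1].

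It remains to introduce the quantity that governs both errors. Define

$$dw(\lambda)\triangleq\frac{d\rho(\lambda)}{E(\lambda)},\qquad W\triangleq\int dw,\qquad \langle\Gamma u,u\rangle\triangleq\int\lambda\,\hat u(\lambda)^2\,dw(\lambda), \tag{5}$$

for real $u\in L^2(0,\infty)$. Then $\Gamma$ is a positive semidefinite Hankel operator. Its eigenvalues $\sigma_1\ge\sigma_2\ge\dots\ge0$ satisfy $2\sum_k\sigma_k=W$. Set

$$\delta_m\triangleq\min\Big\{1,\ \sum_{k\ge m}\sigma_k\Big\}.$$

## III. Approximation properties

This section proves the main result.

**Theorem 3.1** (Near-optimality). *Consider any solid (1), with either law (3), under Assumption 2.1. For every $m\ge1$,*

$$\frac{\underline\mu\,\delta_m}{16m^3}\le e_m\le e_m^{\mathrm{GM}}\le16m\,\bar\mu\,\delta_m . \tag{6}$$

*In particular, $e_m^{\mathrm{GM}}\le256\,(\bar\mu/\underline\mu)\,m^4e_m$.*

Section III-A bounds the friction error by a relative error in the modulus. Section III-B constructs a GM element for which this relative error is small. Section III-C constructs loading histories that no model of order $m$ can tell apart. In the last two parts,

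$$n\triangleq m-1,\qquad\tau\triangleq\sum_{k>n}\sigma_k .$$

### A. Well-posedness and dependence on the rheology

**Lemma 3.2** (Well-posedness). *For every input, (1) and (3) have a unique locally Lipschitz solution. If $E$ has $n$ dissipative branches, then $\mathcal F_E$ is a model of order $n+1$.*

*Proof.* Under (3a), $f$ solves the linear Volterra equation $f+G*(a(v)f)=G*v$, whose kernel is continuous. For a GM element, this is the system of $n+1$ ODEs studied in [1].

Under (3b), let $\mathfrak s$ be the scalar stop operator with threshold $\mu$. It is causal, is 2-Lipschitz in the supremum norm, and satisfies $|\frac{d}{dt}\mathfrak s[y]|\le|\dot y|$ [19]. The problem is equivalent to

$$k_{\mathrm g}z=\mathfrak s\Big[k_{\mathrm g}\int_0^{\cdot}v+\dot G*z\Big]-\dot G*z .$$

Choose $\omega>0$ with $\int_0^\infty|\dot G|e^{-\omega t}dt\le k_{\mathrm g}/4$. On $[0,T]$, the resulting map for $z$ is a $\frac34$-contraction in the norm $\sup e^{-\omega t}|z|$. It preserves the closed set where $z(0)=0$ and $|\dot z|\le2e^{\omega t}\max|v|$. Existence, uniqueness, and continuous dependence on $v$ follow.

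For a GM element with atoms $k_i$ at $\lambda_i$, take as states $z$ and the branch forces $f_i=k_ie^{-\lambda_i\cdot}*\dot z$. By (4), the energy $k_0z^2+\sum f_i^2/k_i$ of the difference between two solutions cannot increase while their inputs agree. Hence these states determine the future. ∎

Lemma 3.2 gives the middle inequality in (6). The next lemma is a version of the classical maximum principle [14], [15], with a proof for completeness.

**Lemma 3.3** (Maximum principle). *Let $y$ be locally Lipschitz with $y(0)=0$, let $u=G*\dot y$, and let $M\ge0$. If $\dot y\le0$ a.e. on $\{u>M\}$, then $u\le M$.*

*Proof.* By (2), $y=u/k_{\mathrm g}+J*u$, where $J(t)=\int\nu e^{-\nu t}d\eta$ is nonnegative, nonincreasing, and integrable.

Suppose that $\max_{[0,T]}u>M$, and let $t_1$ be the first time at which this maximum is attained. Extend $u$ by zero to negative times, and put $D=u(t_1)-u$, which is positive before $t_1$. Choose $h>0$ such that $u>M$ on $[t_1-h,t_1]$ and $\int_0^hJ<1/k_{\mathrm g}$. Let $t_0$ maximize $D$ on that interval. Then

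$$y(t_1)-y(t_0)=\frac{D(t_0)}{k_{\mathrm g}}-\int_{t_0}^{t_1}J(t_1-t)D(t)\,dt+\int_{-\infty}^{t_0}\big[J(t_0-t)-J(t_1-t)\big]D(t)\,dt .$$

The first term exceeds the first integral, and the last integral is nonnegative. This contradicts $\dot y\le0$ on $[t_0,t_1]$. ∎

Under (3a), $f\dot z\le0$ wherever $|f|>\bar\mu$. Applying Lemma 3.3 to $\pm z$ shows that $|f|\le\bar\mu$, as is also true under (3b). For two solids, define

$$d(E,\tilde E)\triangleq\sup_v\sup_{t\ge0}\big|\mathcal F_E[v](t)-\mathcal F_{\tilde E}[v](t)\big| .$$

**Theorem 3.4** (Dependence on the rheology). *Any two solids with the same contact law satisfy*

$$d(E,\tilde E)\le2\bar\mu\min\big\{1,\ \|E/\tilde E-1\|_{\mathcal A}\big\}. \tag{7}$$

*Proof.* The bound $2\bar\mu$ is clear. The signal $r=G*\dot{\tilde z}-\tilde f$ is obtained by filtering $\tilde f$ with $E/\tilde E-1$. Hence $|r|\le M\triangleq\bar\mu\|E/\tilde E-1\|_{\mathcal A}$.

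Put $y=z-\tilde z$ and $u=G*\dot y$, so that $f-\tilde f=u+r$. Where $u>M$, one has $f>\tilde f$, and then $\dot y\le0$ by (4). Lemma 3.3 gives $u\le M$. Symmetrically, $u\ge-M$. Thus $|f-\tilde f|\le2M$. ∎

### B. Upper bound

*1) Construction of the reduced element:* Suppose first that $\rho$ has atoms $k_1,\dots,k_N$ at distinct points $\lambda_1,\dots,\lambda_N$. Define $\Lambda=\operatorname{diag}(\lambda_i)$ and

$$b_i=\sqrt{\frac{k_i\lambda_i}{E(\lambda_i)}},\qquad c_i=b_iE(\lambda_i),\qquad P_{ij}=\frac{b_ib_j}{\lambda_i+\lambda_j}.$$

The matrix $P$ is the Gram matrix of the functions $b_ie^{-\lambda_it}$. It is therefore positive definite, with eigenvalues $\sigma_1,\dots,\sigma_N$. Moreover,

$$E(s)=k_{\mathrm g}-b^{\mathrm T}(sI+\Lambda)^{-1}c,\qquad\Lambda P+P\Lambda=bb^{\mathrm T},\qquad(I+P)c=k_{\mathrm g}b, \tag{8}$$

where the last relation follows by evaluating the first at $s=\lambda_i$. Relations (8) alone imply

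$$\Lambda(I-P)\Lambda^{-1}c=(I+P)c-bb^{\mathrm T}\Lambda^{-1}c=E(0)\,b. \tag{9}$$

Thus the positive matrix $P$ strictly decreases each entry of the positive vector $\Lambda^{-1}c$. It follows that $\sigma_1<1$.

Choose an orthogonal $U$ with $U^{\mathrm T}PU=\operatorname{diag}(\sigma_i)$. Let $A_k$, $\Sigma_k$, and $\beta_k$ be the leading blocks of size $k$ of $U^{\mathrm T}\Lambda U$, $U^{\mathrm T}PU$, and $U^{\mathrm T}b$. Then $A_k$ is symmetric positive definite, and

$$A_k\Sigma_k+\Sigma_kA_k=\beta_k\beta_k^{\mathrm T}. \tag{10}$$

Define $E_0=k_{\mathrm g}$ and

$$E_k(s)=k_{\mathrm g}\big[1-\beta_k^{\mathrm T}(sI+A_k)^{-1}(I+\Sigma_k)^{-1}\beta_k\big], \tag{11}$$

so that $E_N=E$. This is balanced stochastic truncation [7], specialized to a relaxation modulus. The matrix determinant lemma and (10) give

$$E_k(s)=\frac{k_{\mathrm g}\det Q_k(s)}{\det(I+\Sigma_k)\det(sI+A_k)},\qquad Q_k(s)\triangleq s(I+\Sigma_k)+A_k(I-\Sigma_k). \tag{12}$$

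**Lemma 3.5** (Structure). *Each $E_k$ is a GM element with at most $k$ dissipative branches. Moreover, $W\le\ln\kappa$.*

*Proof.* By (12),

$$E_k(0)=k_{\mathrm g}\prod_{i\le k}\frac{1-\sigma_i}{1+\sigma_i}>0 .$$

For $k=N$, this yields $\ln\kappa\ge2\sum\sigma_i=W$.

Next, choose an orthonormal basis in which $A_k$ is a diagonal matrix $\Lambda'$ and $\beta_k$ is a nonnegative vector $b'$. By (10), $\Sigma_k$ becomes a matrix $P'$ with nonnegative entries, and $\|P'\|<1$. With $c'=k_{\mathrm g}(I+P')^{-1}b'$, relations (8) hold for $E_k$. By (9),

$$y'\triangleq\Lambda'^{-1}c'=E_k(0)\sum_{l\ge0}P'^{\,l}\Lambda'^{-1}b'\ge0 .$$

Hence $E_k(s)=E_k(0)+\sum_ib_i'y_i'\,s/(s+\lambda_i')$ has nonnegative branch stiffnesses. ∎

*2) Error estimate:* The first inequality below is a form of Green's bound [8], which has a short proof in this setting. The second adapts to relative errors a counting argument used for additive errors in [6].

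**Lemma 3.6** (Relative error). *Let $n<N$ and $\tau<1$, and put $R=E/E_n$. Then*

$$\|R-1\|_\infty\le\frac{2\tau}{1-\tau},\qquad\|R-1\|_{\mathcal A}\le\frac{(8n+4)\tau}{1-\tau}. \tag{13}$$

*Proof.* Fix $k\ge1$ and an imaginary $s$. Write $\sigma=\sigma_k$, and omit the index $k$ from $A_k,\Sigma_k,\beta_k,Q_k$. Since $\operatorname{Re}E_{k-1}(s)>0$, the leading block $Q_{k-1}(s)$ is invertible by (12), and so is $sI+A_{k-1}$. There are thus vectors $x,y\in\mathbb C^k$, with last entries equal to one, such that

$$(sI+A)x=\psi\,\mathbf e_k,\qquad Qy=\chi\,\mathbf e_k,$$

where $\mathbf e_k$ is the last coordinate vector and $\psi\neq0$, $\chi$ are the Schur complements. By (12),

$$R_k\triangleq\frac{E_k}{E_{k-1}}=\frac{\chi}{(1+\sigma)\psi}.$$

Put $u=(I-\Sigma)y$. From (10) and $\operatorname{Re}s=0$,

$$|\beta^{\mathrm T}x|^2=2\operatorname{Re}\,x^*\Sigma(sI+A)x=2\sigma\operatorname{Re}\psi,$$

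$$|\beta^{\mathrm T}u|^2=2\operatorname{Re}\,u^*\Sigma Qy=2\sigma(1-\sigma)\operatorname{Re}\chi .$$

Equation (10) also gives $\beta\beta^{\mathrm T}u=(sI+A)(I+\Sigma)u-(I-\Sigma)Qy$. Multiplying by $x^{\mathrm T}$ yields

$$(\beta^{\mathrm T}x)(\beta^{\mathrm T}u)=(1-\sigma^2)\psi-(1-\sigma)\chi=(1-\sigma^2)\psi\,(1-R_k).$$

Comparing moduli,

$$|R_k-1|^2\le\frac{4\sigma^2}{1-\sigma^2}|R_k|\le\frac{4\sigma^2}{1-\sigma^2}\big(1+|R_k-1|\big),$$

whence $|R_k-1|\le2\sigma/(1-\sigma)$. Since $R=\prod_{k>n}R_k$ and $\operatorname{artanh}$ is superadditive,

$$1+\|R-1\|_\infty\le\prod_{k>n}\frac{1+\sigma_k}{1-\sigma_k}\le\frac{1+\tau}{1-\tau}.$$

This is the first inequality.

For the second, factor $R=\Phi\Psi$, with

$$\Phi(s)\triangleq\frac{E(s)}{E(-s)},\qquad\Psi(s)\triangleq\frac{E(-s)}{E_n(s)} .$$

The left half-plane poles of $\Phi$ are the points $-\lambda_i$, with residues $-b_i^2$. Therefore $s_j(\mathsf H_\Phi)=\sigma_j$. The function $\Psi$ has at most $n$ poles in that half-plane, and $\|\Psi\|_\infty=\|R\|_\infty$. The identity

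$$\mathsf H_R=\Pi_+\Phi\,\mathsf H_\Psi+\mathsf H_\Phi\,\Psi\Pi_-$$

then gives $s_{n+j}(\mathsf H_R)\le\|R\|_\infty\sigma_j$.

Use this estimate for $j>n$. Since $\mathsf H_R=\mathsf H_{R-1}$, the first $2n$ singular values are at most $\|R-1\|_\infty$. The function $R$ is stable and $R(\infty)=1$, so Theorem 1.1 yields

$$\|R-1\|_{\mathcal A}\le2\,\frac{4n\tau+(1+\tau)\tau}{1-\tau}\le\frac{(8n+4)\tau}{1-\tau}.\qquad∎$$

**Lemma 3.7** (Upper bound). *Every solid satisfies $e_m^{\mathrm{GM}}\le16m\bar\mu\delta_m$, $\sigma_1\le1$, and $W\le\ln\kappa$.*

*Proof.* Consider first a finite spectrum. The case $N\le n$ is trivial, and the case $\tau\ge1$ follows from (7). Otherwise, (7) and (13) show that $d=d(E,E_n)$ satisfies

$$d=(1-\tau)d+\tau d\le(16n+8)\bar\mu\tau+2\bar\mu\tau\le16m\bar\mu\tau .$$

The other two assertions were proved above.

For a general spectrum, choose measurable maps $\pi_l:(0,\infty)\to(0,\infty)$ with finite range that converge pointwise to the identity. Let $E^{(l)}$ have the same $k_0$ as $E$, and as spectrum the image of $\rho$ under $\pi_l$. The map $\lambda\mapsto\lambda e^{-\lambda t}$ is bounded and continuous into $L^1$. Dominated convergence therefore gives $\|E^{(l)}-E\|_{\mathcal A}\to0$, and (2) and (7) give $d(E^{(l)},E)\to0$.

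Moreover, $\Gamma=\int\Pi_\lambda\,d\rho(\lambda)/(2E(\lambda))$, where $\Pi_\lambda$ is the orthogonal projection onto $e^{-\lambda t}$. Hence $\Gamma^{(l)}\to\Gamma$ in trace norm, again by dominated convergence. All three assertions pass to the limit. ∎

### C. Lower bound

The lower bound uses experiments in which the contact is loaded and then held still. The loading histories are indexed by a sphere. They must keep the force below $\underline\mu$, and each of them must leave a visible force during the hold.

*1) Auxiliary results:* The first lemma follows the method of [16].

**Lemma 3.8.** *There is an odd map $\vartheta\mapsto B_\vartheta$ from $\mathbb S^n$ to $\mathcal B_n$ such that $B_\vartheta(s)$ is continuous in $\vartheta$ whenever $\operatorname{Re}s>0$. Moreover, for an absolute constant $c_0>0$,*

$$c_0\inf_{B\in\mathcal B_n}\int\frac{B^2\,dw}{(1+|\ln\lambda|)^2}\le\sigma_{n+1}\le\tau\le\frac12\inf_{B\in\mathcal B_n}\int B^2\,dw . \tag{14}$$

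*Proof.* For $n=0$, take $B_{\pm1}=\pm1$. For $\vartheta=(\gamma,\sqrt{1-\gamma^2}\,\vartheta')$ with $\vartheta'\in\mathbb S^{n-1}$, use Schur's recursion

$$B_\vartheta=\frac{\gamma+\theta B_{\vartheta'}}{1+\gamma\theta B_{\vartheta'}},\qquad\theta(s)=\frac{s-1}{s+1}.$$

This function belongs to $\mathcal B_n$ and is odd in $\vartheta$. At $\gamma=\pm1$, it equals $\pm1$ independently of $\vartheta'$. Continuity follows because $|\theta B_{\vartheta'}|\le|\theta|<1$ for $\operatorname{Re}s>0$.

For $B\in\mathcal B_n$, filtering by $B$ is an isometry $V_B$ of $L^2(0,\infty)$ whose range has codimension at most $n$. Ky Fan's principle gives

$$\tfrac12\int B^2\,dw=\operatorname{tr}(V_B^*\Gamma V_B)\ge\operatorname{tr}\Gamma-\sum_{k\le n}\sigma_k=\tau .$$

Finally, let $u_0(t)=t^{-1/2}(1+|\ln t|)^{-1}$, whose squared norm is 2. Integration over $[1/\lambda,2/\lambda]$ shows that $\lambda\hat u_0(\lambda)^2\ge2c_0(1+|\ln\lambda|)^{-2}$ for some $c_0>0$. The map $\vartheta\mapsto V_{B_\vartheta}u_0$ is odd. It is also weakly continuous, since its norm is constant and its transform is pointwise continuous. By Theorem 1.2, one of its values is orthogonal to the first $n$ eigenfunctions of $\Gamma$. For that value, $\int\lambda B_\vartheta^2\hat u_0^2\,dw\le2\sigma_{n+1}$. ∎

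**Lemma 3.9.** *For every solid, $\Phi(s)=E(s)/E(-s)$ satisfies $\|\Phi\|_{\mathcal A}\le1+2W$.*

*Proof.* One has $\Phi(-s)=k_0C(s)+\int\frac{sC(s)}{s-\lambda}\,d\rho(\lambda)$. By (2),

$$\frac{sC(s)}{s-\lambda}=\Big[\frac1{k_{\mathrm g}}+\int\frac{\nu}{\lambda+\nu}\,\frac{\nu}{s+\nu}\,d\eta(\nu)\Big]-C(\lambda)\frac{\lambda}{\lambda-s}.$$

This is the difference of the transforms of two positive measures, each of mass $C(\lambda)$. Since $\|k_0C\|_{\mathcal A}=1$ and $\int C\,d\rho=W$, the claim follows. ∎

*2) Indistinguishable histories:* The experiments can now be constructed.

**Lemma 3.10** (Lower bound). *Every solid satisfies*

$$e_{n+1}\ge\frac{\underline\mu\,\tau}{\tau+(2n+1)^2(1+2W)} . \tag{15}$$

*Proof.* Assume $\tau>0$. Deflections are first prescribed on the whole real line, where $f=k_{\mathrm g}z+\dot G*z$ makes sense for every bounded $z$.

*Step 1: an $n$-sphere of histories.* Fix $h>0$. For $\vartheta\in\mathbb S^n$, define causal signals $g_\vartheta,u_\vartheta$ and a deflection $z_\vartheta$ by

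$$\hat g_\vartheta(s)=\frac{B_\vartheta(s)}{s(1+hs)^2},\qquad\hat u_\vartheta=C\hat g_\vartheta,\qquad z_\vartheta(t)=u_\vartheta(-t).$$

The step response of $(1+hs)^{-2}$ takes values in $[0,1]$. Theorem 1.1 therefore gives $|g_\vartheta|\le2n+1$ and $|z_\vartheta|\le(2n+1)/k_0$. The inversion integrals for $u_\vartheta$ and $\dot u_\vartheta$ along $\operatorname{Re}s=1$ are dominated uniformly in $\vartheta$. Hence $z_\vartheta$ and $\dot z_\vartheta$ are jointly continuous in $(t,\vartheta)$, and they vanish for $t\ge0$.

The corresponding force $f_\vartheta$ is obtained by filtering $g_\vartheta(-\cdot)$ with $E(s)C(-s)=\Phi(s)$. By Lemma 3.9,

$$|f_\vartheta|\le F\triangleq(2n+1)(1+2W).$$

For $t\ge0$, direct integration gives

$$f_\vartheta(t)=-\int\lambda e^{-\lambda t}\hat u_\vartheta(\lambda)\,d\rho=-\int e^{-\lambda t}\frac{B_\vartheta(\lambda)}{(1+h\lambda)^2}\,dw .$$

In particular, $f_\vartheta(t)\to0$ as $t\to\infty$. Integrate this identity against the measure on $[0,\infty)$ whose transform is $B_\vartheta$. By Theorem 1.1 and (14),

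$$(2n+1)\sup_{t\ge0}|f_\vartheta|\ge\int\frac{B_\vartheta^2\,dw}{(1+h\lambda)^2}\ge2\tau-\int\Big[1-\frac1{(1+h\lambda)^2}\Big]dw .$$

The last integral tends to zero with $h$. Given any $c_1$ with $0<c_1<\tau/((2n+1)F)$, one may thus fix $h$ so that $\sup_{t\ge0}|f_\vartheta|\ge2c_1F$ for all $\vartheta$.

*Step 2: one more dimension.* For $\xi=(\gamma,\sqrt{1-\gamma^2}\,\vartheta)\in\mathbb S^{n+1}$, add a constant deflection:

$$z_\xi=\frac{\gamma}{k_0}+(1-|\gamma|)\frac{z_\vartheta}F,\qquad f_\xi=\gamma+(1-|\gamma|)\frac{f_\vartheta}F .$$

This family is continuous and odd, and $|f_\xi|\le1$. Put $M=\sup_{t\ge0}|f_\xi|$. Letting $t\to\infty$ gives $|\gamma|\le M$. Hence

$$M\ge2c_1(1-|\gamma|)-|\gamma|\ge2c_1(1-M)-M,$$

that is, $M\ge c_1/(1+c_1)$.

*Step 3: finite duration.* Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,-1]$ and to one on $[0,\infty)$. Set $\varphi_T=\varphi(\cdot/T)$. The force generated by $\varphi_Tz_\xi$ differs from $\varphi_Tf_\xi$ by

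$$\int_0^\infty\dot G(t')\big[\varphi_T(t-t')-\varphi_T(t)\big]z_\xi(t-t')\,dt' .$$

As $T\to\infty$, this tends to zero uniformly in $t$ and $\xi$.

Fix $0<r<\underline\mu$ and $\epsilon>0$ with $r(1+\epsilon)<\underline\mu$, and take $T$ so large that the difference is at most $\epsilon$. Define $Z_\xi(t)=r(\varphi_Tz_\xi)(t-T)$, and let $Y_\xi$ be its force. Then $Z_\xi$ starts from rest at $t=0$ and is constant after $T$. Moreover,

$$Y_{-\xi}=-Y_\xi,\qquad|Y_\xi|\le r(1+\epsilon)<\underline\mu,\qquad\sup_{t\ge T}|Y_\xi|\ge r\Big(\frac{c_1}{1+c_1}-\epsilon\Big). \tag{16}$$

*Step 4: realization by velocity inputs.* Under (3b), take $v_\xi=\dot Z_\xi$, so that the tip sticks throughout. Under (3a), define $v_\xi(t)$ as the solution of

$$v=\dot Z_\xi(t)+a(v)Y_\xi(t).$$

By (16) and Assumption 2.1, the right-hand side is a uniform contraction in $v$. In both cases, $v_\xi(t)$ is jointly continuous in $(t,\xi)$ and vanishes for $t\ge T$. By uniqueness, $\mathcal F_E[v_\xi]=Y_\xi$.

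Now let $\mathcal M$ be any model of order $n+1$. By Theorem 1.2, there is a $\xi$ with $x_T(v_\xi)=x_T(v_{-\xi})$. After time $T$, the model predicts the same force in both experiments, whereas the true forces are $Y_\xi$ and $-Y_\xi$. Its worst-case error is therefore at least $\sup_{t\ge T}|Y_\xi|$. Letting $\epsilon\to0$, $r\to\underline\mu$, and $c_1\to\tau/((2n+1)F)$ in (16) proves (15). ∎

*Proof of Theorem 3.1.* Only the first inequality in (6) remains. Since $\sigma_k\le1$, one has $W\le2n+2\tau$. The denominator in (15) is thus at most

$$\big[1+(2n+1)^2(4n+5)\big]\max\{1,\tau\}\le16(n+1)^3\max\{1,\tau\}.$$

The claim follows from $\tau/\max\{1,\tau\}=\delta_m$. ∎

## IV. Model order and control applications

Section IV-A evaluates the minimal order for common rheologies. Section IV-B turns to friction compensation.

### A. Minimal order

*1) Discrete spectra:* For a GM element with $N$ distinct relaxation times, $\sigma_N>0$ and $\sigma_{N+1}=0$. By Theorem 3.1, no model of order $N$ reproduces its friction force exactly. The hierarchy introduced in [1] is therefore strict, even against arbitrary nonlinear competitors.

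For $N=1$, one finds $\sigma_1=(\kappa-1)/(\kappa+1)$, and (15) becomes $e_1\ge\underline\mu\sigma_1/(1+5\sigma_1)$. The parameters in [1, Table I] give $\kappa=6.45$. For that contact, every single-state model, including every tuning of LuGre, has a worst-case error above $0.15\,\underline\mu$.

*2) Continuous spectra:* Let $m(\epsilon)$ and $m^{\mathrm{GM}}(\epsilon)$ be the least orders for which $e_m\le\epsilon$ and $e_m^{\mathrm{GM}}\le\epsilon$, respectively. Let $\mathsf K$ be the complete elliptic integral of the first kind, as a function of the modulus.

**Theorem 4.1** (Minimal order). *Under the hypotheses of Theorem 3.1, the following hold as $\epsilon\to0$.*

*(i) Suppose that $\rho$ is supported in $[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+<\infty$, and dominates a positive multiple of Lebesgue measure there. With $r=\lambda_-/\lambda_+$,*

$$m(\epsilon)\sim m^{\mathrm{GM}}(\epsilon)\sim\Theta_1\ln\frac1\epsilon,\qquad\Theta_1\triangleq\frac{\mathsf K(\sqrt{1-r^2})}{2\pi\,\mathsf K(r)} .$$

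*(ii) Suppose that $d\rho=H(\lambda)\,d\lambda/\lambda$, where $H$ lies between two positive multiples of $\min\{\lambda^{\alpha_0},\lambda^{-\alpha_\infty}\}$, with $\alpha_0,\alpha_\infty>0$. Then*

$$m(\epsilon)\sim m^{\mathrm{GM}}(\epsilon)\sim\Theta_2\ln^2\frac1\epsilon,\qquad\Theta_2\triangleq\frac1{2\pi^2}\Big(\frac1{\alpha_0}+\frac1{\alpha_\infty}\Big).$$

*Proof.* By (6), it suffices to prove that $\ln\delta_{n+1}\sim-n/\Theta_1$ in case (i), and $\ln\delta_{n+1}\sim-\sqrt{n/\Theta_2}$ in case (ii). Eigenvalue asymptotics of this kind go back to Widom [20], and they follow here from (14).

Since $k_0\le E(\lambda)\le k_{\mathrm g}$, the measure $w$ satisfies the same hypotheses as $\rho$. Write $\theta_p(\lambda)=(\lambda-p)/(\lambda+p)$. Replacing a complex zero of $B$ by its modulus does not increase $|B|$ on $(0,\infty)$. Only products of at most $n$ factors $\theta_p$, with $p>0$, therefore need to be considered.

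(i) Zolotarev's extremal function is an element of $\mathcal B_n$ with $B^2\le4e^{-n/\Theta_1}$ on the band [21, Cor. 3.2 and Thm. 3.3]. This gives the upper estimate.

For the lower one, put $\mathsf K'=\mathsf K(\sqrt{1-r^2})$, and consider on the band the probability density

$$\omega(\lambda)=\frac{\lambda_+}{\mathsf K'\sqrt{(\lambda_+^2-\lambda^2)(\lambda^2-\lambda_-^2)}} .$$

The potential $p\mapsto-\int\omega\ln|\theta_p|\,d\lambda$ is continuous and vanishes at zero. The substitution $y=\lambda^2$ shows that its derivative is

$$\frac{\pi\lambda_+}{\mathsf K'\sqrt{(\lambda_-^2-p^2)(\lambda_+^2-p^2)}}$$

below the band, zero inside it, and negative above it. Its maximum is thus $\pi\mathsf K(r)/\mathsf K'=1/(2\Theta_1)$. Jensen's inequality yields

$$\int_{\lambda_-}^{\lambda_+}B^2\,d\lambda\ge\exp\Big(-\frac n{\Theta_1}-\int\omega\ln\omega\,d\lambda\Big),$$

and the last integral is finite.

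(ii) Put $L=\sqrt{n/\Theta_2}$. The lower estimate uses Newman's averaging argument [22]. Restrict $x=\ln\lambda$ to $[-L/\alpha_0,L/\alpha_\infty]$, an interval of length $2\pi^2\Theta_2L$. The mean of $\ln H$ on it is $-L/2+O(1)$. Since $\int_{\mathbb R}\ln\theta_p(e^x)^2\,dx=-\pi^2$, the mean of $\ln B^2$ is at least $-n/(2\Theta_2L)=-L/2$. By Jensen's inequality and (14), $\sigma_{n+1}$ is at least a constant times $e^{-L}/L$ for large $n$.

The upper estimate uses Ganelius' inequality [23, Thm. 4.2]. For every $\alpha>0$ and $l\ge1$, it provides a $B\in\mathcal B_l$ with

$$\lambda^\alpha|B(\lambda)|\le C_\alpha e^{-\pi\sqrt{l\alpha}}\quad\text{on }[0,1],$$

where $C_\alpha$ is independent of $l$. Fix $0<\gamma<1$, and apply this with $\alpha=\gamma\alpha_0/2$ and $l=\lfloor L^2/(2\pi^2\alpha_0)\rfloor$. Apply it again in the variable $1/\lambda$, with $\alpha_\infty$ in place of $\alpha_0$. The product of the two functions belongs to $\mathcal B_n$ and satisfies $\int B^2dw=O(e^{-\sqrt\gamma L})$. Letting $\gamma\to1$ concludes the proof. ∎

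For wide bands, $\Theta_1\approx\pi^{-2}\ln(4\lambda_+/\lambda_-)$. Asymptotically, each digit of accuracy thus costs about $0.54$ states per decade of relaxation times.

The fractional Zener solid $E(s)=k_0+(k_{\mathrm g}-k_0)/(1+(s/\lambda_0)^{-\alpha})$, with $0<\alpha<1$, has

$$H(\lambda)=\frac{(k_{\mathrm g}-k_0)\sin\pi\alpha}{\pi\big[(\lambda/\lambda_0)^\alpha+(\lambda/\lambda_0)^{-\alpha}+2\cos\pi\alpha\big]}.$$

It falls under (ii), with $\Theta_2=1/(\pi^2\alpha)$.

### B. Reduced-order control of a robotic arm

The tracking result in [1], which builds on [24], uses an observer containing the exact rheology. Since the bound on $d$ holds for every input, it also applies to velocities generated by feedback. A reduced observer can therefore be used.

Consider the joint

$$M(q)\ddot q+D(q,\dot q)\dot q+\mathrm g(q)=U-pf,\qquad f=\mathcal F_E[\dot q],$$

under the law (3a), with $p>0$, $M>0$, and the usual identity $\dot M=2D$. For a reference $q_{\mathrm r}\in C^2$, set $\tilde q=q-q_{\mathrm r}$ and $\zeta=\dot{\tilde q}+\ell\tilde q$. Let $\tilde E$ be a GM element with relaxation function $\tilde G$. With gains $\ell,K_1,K_2>0$, the controller of [1] built on $\tilde E$ is

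$$U=-K_1\zeta+pf_{\mathrm o}+M(\ddot q_{\mathrm r}-\ell\dot{\tilde q})+D(\dot q_{\mathrm r}-\ell\tilde q)+\mathrm g,$$

$$\dot z_{\mathrm o}=\dot q-a(\dot q)f_{\mathrm o}-K_2\zeta,\qquad f_{\mathrm o}=\tilde G*\dot z_{\mathrm o}.$$

**Theorem 4.2.** *Suppose that the contact and the observer are initially relaxed, and that $d(E,\tilde E)\le\epsilon$. Then every closed-loop solution on $\mathbb R_{\ge0}$ satisfies*

$$\limsup_{T\to\infty}\Big(\frac1T\int_0^T\tilde q^2\,dt\Big)^{1/2}\le\frac{p\,\epsilon}{K_1\ell}.$$

*Any $\epsilon>16m\bar\mu\delta_m$ is attainable with $m$ observer states.*

*Proof.* Let $(\tilde z,\tilde f)$ be the response of the reduced contact to the actual velocity $\dot q$, so that $|f-\tilde f|\le\epsilon$. The differences $y=\tilde z-z_{\mathrm o}$ and $u=\tilde f-f_{\mathrm o}$ satisfy $u=\tilde G*\dot y$ and $\dot y=-a(\dot q)u+K_2\zeta$. Passivity of the GM element gives $\int_0^Tu\dot y\,dt\ge0$, and hence $\int_0^Tu\zeta\,dt\ge0$. Furthermore,

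$$\frac d{dt}\big(M\zeta^2\big)=-2K_1\zeta^2-2p\zeta u-2p\zeta(f-\tilde f)\le-K_1\zeta^2-2p\zeta u+\frac{p^2\epsilon^2}{K_1}.$$

Integration bounds the asymptotic mean square of $\zeta$ by $(p\epsilon/K_1)^2$. The estimate then follows from $\frac d{dt}\tilde q^2\le-\ell\tilde q^2+\zeta^2/\ell$. The last assertion follows from Theorem 3.1. ∎

## V. Conclusion

This paper compared GM friction models with all models of the same order whose states depend continuously on the input. For scalar, initially relaxed contacts obeying the FrBD or Coulomb law under Assumption 2.1, the eigenvalues of one Hankel operator determine the best worst-case accuracy up to powers of the order. GM models come within a factor $256(\bar\mu/\underline\mu)m^4$ of the optimum for every solid (1). For the spectra of Theorem 4.1, they need asymptotically no more states than any competitor. When the spectrum is finite, the reduced element is given explicitly by (11).

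The exponent four and the numerical constants are not claimed to be optimal. Anisotropic contacts, variable normal loads, and the exact implicit law with a velocity-weakening coefficient are not covered, and remain to be investigated.
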